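# On dependence consistency of CoES and related estimators in finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoVaR, CoES and MES based on the stress event $X\ge\mathrm{VaR}_\alpha(X)$ are known to increase with the dependence between $X$ and a loss $Y$. This paper asks which *estimators* share this property, in the sense that more dependence makes the estimate stochastically larger. We take $n$ i.i.d. observations of $(X_1,\dots,X_d,Y)$, with continuously distributed $X_i$, and compare dependence in the supermodular order. The estimator is assumed to be symmetric in the observations, continuous in the $X$-values away from ties, and convex, non-decreasing and non-constant in the $Y$-values. For every $n$ and $d$, we prove that it is dependence consistent if and only if it is a symmetric function of the values of $Y$ on the $k$ worst days of one institution $X_i$, with $i$ and $k$ fixed. In particular, although weighted sums of CoES over several institutions or stress levels are dependence consistent, no sequence of dependence consistent estimators in this class converges to such a sum in all models. Examples show that quantile-based estimators and sample splitting escape this restriction.

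## 1 Introduction

Conditional Value-at-Risk (CoVaR) [2] measures the risk of a loss $Y$ when an institution with loss $X$ is in distress. Mainik and Schaanning [14] showed that its response to dependence is decided by the definition of distress. With the event $X\ge\mathrm{VaR}_\alpha(X)$ from [8], CoVaR increases in the concordance order. So do Conditional Expected Shortfall (CoES) and the Marginal Expected Shortfall (MES) of [1]. With the event $X=\mathrm{VaR}_\alpha(X)$, monotonicity fails. The authors of [14] also proposed weighted sums of CoES over several institutions for stress testing, and asked for characterizations of dependence consistent functionals. Their comparison results were extended in [7, 18], and risk measures that depend on a joint law were studied axiomatically in [5].

These results concern functionals of the true distribution, whereas a supervisor acts on an estimate. If a warning is issued whenever the estimate exceeds some level, then stronger dependence should never make the warning less likely. We ask which estimators have this property. For functionals, dependence consistency is preserved by averaging, so it cannot single out one stress event. The stochastic order is not preserved by averaging dependent statistics, and the answer for estimators is much more rigid.

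Our main result, Theorem 3.3, covers estimators that are symmetric in the observations, continuous in the conditioning variables away from ties, and convex, non-decreasing and non-constant in the losses. Convexity can be replaced by a weaker growth condition. In this class, dependence consistency at a single sample size holds exactly when the estimator

- uses only one of the conditioning institutions,
- retains a fixed number of its worst days, and
- treats these days equally.

This is the empirical version of conditioning on $X_i\ge\mathrm{VaR}_\alpha(X_i)$. The event recommended in [14] is thus obtained from axioms that mention neither events nor thresholds. In form, the result resembles the dictatorship theorems of social choice [4], with institutions as voters who rank the days.

The closest earlier results give sufficient conditions for particular statistics. The study of rank statistics under dependence orders goes back to [13, 21, 17], largely for orders stronger than concordance. Ledwina and Wyłupek [12] showed that the empirical copula at a point is stochastically increasing in the concordance order, and Ledwina [11] noted the lack of analogues for more general rank statistics. Stochastic comparisons of concomitants of order statistics appear in [6, 10]. Our sufficient condition, Theorem 3.1, is an elementary extension of this line of work. The contribution lies in the converse, for which we know of no precedent. The idea of imposing risk axioms directly on estimators is developed in [3] for a single loss, where dependence does not enter.

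Section 2 fixes the definitions. Section 3 contains the characterization and its consequence for weighted sums. Section 4 quantifies the failure in two models and examines the assumptions. Section 5 concludes.

## 2 Basic definitions and properties

Let $X=(X_1,\dots,X_d)$ be the losses of $d$ institutions and $Y$ the loss to be assessed. Each $X_i$ is always assumed to have a continuous distribution function $F_i$. Following [14], $\mathrm{CoVaR}_{\alpha,\beta}(Y|X_i)$ and $\mathrm{CoES}_{\alpha,\beta}(Y|X_i)$ are the Value-at-Risk and the Expected Shortfall at level $\beta$ of the law of $Y$ given $X_i\ge\mathrm{VaR}_\alpha(X_i)$. Further, $\mathrm{MES}_\alpha=\mathrm{CoES}_{\alpha,0}$.

A sample $\mathbf z=(\mathbf x,\mathbf y)$ consists of $n$ *days* $z_t=(x_t,y_t)\in\mathbb R^d\times\mathbb R$. We consider only samples in which, for each $i$, the values $x_{1i},\dots,x_{ni}$ are distinct. Each institution then ranks the days. We write $y^i_{[r]}$ for the value of $y$ on the day with the $r$-th largest loss of institution $i$, and omit $i$ if $d=1$.

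An *estimator* is a measurable real function $T$ of the sample that is invariant under permutations of the days. The empirical CoVaR, CoES and MES are obtained by applying $\mathrm{VaR}_\beta$, $\mathrm{ES}_\beta$ and the mean to $y^i_{[1]},\dots,y^i_{[k]}$, where $k\approx(1-\alpha)n$. The symbols $\mathrm P_\mu$ and $\mathrm E_\mu$ refer to i.i.d. days with law $\mu$.

A function $f$ is *supermodular* if $f(z\vee z')+f(z\wedge z')\ge f(z)+f(z')$, and *submodular* if $-f$ is supermodular. For the laws $\mu,\mu'$ of $(X,Y)$ and $(X',Y')$, we write $\mu\preceq\mu'$ if
$$\mathrm E f(F_1(X_1),\dots,F_d(X_d),Y)\le \mathrm E f(F'_1(X'_1),\dots,F'_d(X'_d),Y')$$
for all bounded measurable supermodular $f$. As in [14], $Y$ and $Y'$ then have the same law, while the margins of $X$ and $X'$ may differ. For $d=1$, this is the concordance order of $(F_1(X_1),Y)$ and $(F_1'(X_1'),Y')$; see [19] and [15, Theorem 3.8.2].

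**Definition 2.1.** An estimator $T$ is *dependence consistent* if $\mu\preceq\mu'$ implies
$$\mathrm P_\mu(T>c)\le \mathrm P_{\mu'}(T>c)\qquad\text{for all }c\in\mathbb R.$$

**Definition 2.2.** An estimator $T$ is *tail sensitive* if it is continuous in $\mathbf x$, non-decreasing in $\mathbf y$, and for each $\mathbf x$ there is a non-empty set $\Lambda(\mathbf x)$ of days such that

(a) $T(\mathbf x,\mathbf y)$ does not depend on $y_t$ for $t\notin\Lambda(\mathbf x)$;

(b) for $t\in\Lambda(\mathbf x)$, $T(\mathbf x,\mathbf y)\to\infty$ as $y_t\to\infty$ with the other arguments fixed.

**Remark 2.3.**

(a) Continuity is required only on samples without ties. It is automatic if $T$ depends on $\mathbf x$ only through the rankings.

(b) Conditions (a) and (b) hold if every $T(\mathbf x,\cdot)$ is convex, non-decreasing and non-constant. Indeed, a finite convex function that is bounded above on a ray is non-increasing along every line in that direction [16, Theorem 8.6]. Hence each $y_t$ either satisfies (b) or is ignored.

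(c) The class therefore contains the empirical CoES and MES, and their positively weighted sums and maxima over finitely many institutions and levels. It also contains the Expected Shortfall of the empirical law reweighted by any probability weights that depend continuously on $\mathbf x$ and not on the labelling of the days. This includes kernel and nearest-neighbour estimators for the event $X_i=\mathrm{VaR}_\alpha(X_i)$. The empirical CoVaR is in general not tail sensitive.

## 3 General results

We first give sufficient conditions. They allow the distribution to change from day to day.

**Theorem 3.1.** *Let $d=1$. Let $(X_t,Y_t)_{t\le n}$ and $(X'_t,Y'_t)_{t\le n}$ each consist of independent pairs. For each $t$, assume that the two pairs have the same margins and that $(X_t,Y_t)$ is smaller than $(X_t',Y_t')$ in the concordance order. Then $T$ is stochastically larger on the second sample in both of the following cases.*

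*(a) $T=h(y_{[1]},\dots,y_{[k]};\,y_{[n-l+1]},\dots,y_{[n]})$ with $k\ge1$, $l\ge0$, $k+l\le n$. Here $h$ is measurable, symmetric within each group of arguments, non-decreasing in the first group and non-increasing in the second.*

*(b) $T$ is the $\beta$-quantile, $\beta\in(0,1)$, of $\sum_r w_r\delta_{y_{[r]}}$, where $w_1\ge\dots\ge w_n\ge0$ and $\sum_r w_r=1$.*

**Remark 3.2.** Part (a) with $l=0$ covers the empirical CoVaR, CoES and MES. With $l=n-k$ it covers the empirical copula at a point, treated in [12].

*Proof of Theorem 3.1.* Replace the days one at a time and condition on the other $n-1$ days. It suffices to show that $f(x,y)=1\{T>c\}$ is supermodular as a function of the remaining day. At the finitely many $x$ that produce a tie, we define $f$ by right-continuity.

Part (a). There are $-\infty\le v\le u$ such that the day belongs to the first group for $x>u$, to the second for $x<v$, and to neither in between. Let $y<y'$. By the symmetry of $h$, the difference $f(x,y')-f(x,y)$ is constant on each of these three ranges. It is non-positive on the lowest, zero on the middle one, and non-negative on the highest. Hence it is non-decreasing in $x$.

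Part (b). We have $T>c$ if and only if $\sum_r w_r1\{y_{[r]}>c\}>1-\beta$. Thus
$$f(x,y)=f_1(x)1\{y>c\}+f_0(x)1\{y\le c\}.\tag{1}$$
Moving a day with $y>c$ up the ranking cannot decrease the weighted sum, and moving up a day with $y\le c$ cannot increase it. So $f_1$ is non-decreasing, $f_0$ is non-increasing, and $f$ is supermodular. ∎

The main result is a converse for any number of institutions.

**Theorem 3.3.** *Let $n,d\ge1$, let $T$ be a tail sensitive estimator, and let $\varphi:\mathbb R\to\mathbb R$ be any bounded, continuous, strictly increasing function. The following are equivalent.*

*(a) $T$ is dependence consistent.*

*(b) $\mathrm E_\mu\varphi(T)\le \mathrm E_{\mu'}\varphi(T)$ whenever $\mu\preceq\mu'$.*

*(c) There are $i\in\{1,\dots,d\}$, $k\in\{1,\dots,n\}$ and a symmetric non-decreasing function $h$ such that, on all samples,*
$$T=h\big(y^i_{[1]},\dots,y^i_{[k]}\big).\tag{2}$$

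**Remark 3.4.**

(a) Monotonicity of (2) requires only that the pair $(X_i,Y)$ becomes more concordant. The theorem therefore remains true if the supermodular order is replaced by the multivariate concordance order, or by the concordance order of all pairs $(X_j,Y)$.

(b) If $T$ is coherent in $\mathbf y$, then $h$ is the support function of a permutation invariant set of probability vectors. By the rearrangement inequality, it is a supremum of mixtures of empirical Expected Shortfalls (cf. [3]). So $T$ is a supremum of mixtures of empirical CoES in which $\beta$ varies, while $i$ and $k$ stay fixed.

(c) The boundedness of $\varphi$ cannot simply be dropped. By Theorem 3.1, a positively weighted sum of empirical CoES has a monotone expectation whenever $Y$ is integrable.

The idea of the proof is to admit infinite losses. The gap $\sup\varphi-\varphi(T)$ vanishes as soon as such a loss falls on a day that $T$ uses. These zeros turn the inequalities in (b) into identities.

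We therefore allow $y_t=\infty$ and call such a day a *crash*. Let $\mathcal M$ be the convex set of laws on $\mathbb R^d\times(-\infty,\infty]$ under which $X$ is bounded with continuous margins and $Y$ takes finitely many values. For $z=(x,y)$ and $\eta>0$, let $\nu_z\in\mathcal M$ be the law of $(x+\eta U,y)$, with $U$ uniform on $[0,1]^d$.

For a $[0,1]$-valued function $G$ of the sample that is symmetric in the days, put
$$\Gamma_\mu(z):=\mathrm E_\mu G(z,Z_2,\dots,Z_n).$$
We use three elementary facts. First, for $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$,
$$\frac{\mathrm d}{\mathrm d\lambda}\mathrm E_{\mu_\lambda}G=n\int\Gamma_{\mu_\lambda}\,\mathrm d(\mu'-\mu).\tag{3}$$

Second, for $\mu=\sum_t p_t\nu_{z_t}$, the expectation $\mathrm E_\mu G$ is a homogeneous polynomial of degree $n$ in $p$. Its coefficients are determined by its values on the simplex. If $G$ is continuous in $\mathbf x$, the coefficient of $p_1\cdots p_n$ tends to $n!\,G(\mathbf z)$ as $\eta\to0$. We refer to this classical device [9] as *polarization*.

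Third, if $G$ depends on $\mathbf x$ only through the rankings, then
$$|\Gamma_\mu(x,y)-\Gamma_\mu(x',y)|\le n\sum_i|F_i(x_i)-F_i(x'_i)|,\tag{4}$$
where the $F_i$ belong to $\mu$. For $\mu\in\mathcal M$, the function $\Gamma_\mu$ is then continuous in $x$ and constant in $x_i$ on either side of the support of $X_i$. We extend it accordingly to $x\in[-\infty,\infty]^d$.

**Lemma 3.5.** *Let $G$ be a $[0,1]$-valued estimator, continuous in $\mathbf x$, such that $\mu\preceq\mu'$ implies $\mathrm E_\mu G\ge \mathrm E_{\mu'}G$. Then $G$ depends on $\mathbf x$ only through the rankings. Moreover, $\Gamma_\mu$ is submodular on $\mathbb R^{d+1}$ for every $\mu\in\mathcal M$ with finite $Y$.*

*Proof.* Let $\mathbf x$ and $\mathbf x'$ have the same rankings. Choose increasing homeomorphisms of the $d$ coordinate axes that carry $\mathbf x$ to $\mathbf x'$, and denote their action on samples by $\psi$. Every law and its image under these maps are ordered by $\preceq$ in both directions. Hence $\mathrm E_\mu(G-G\circ\psi)=0$ for all $\mu$, and polarization gives $G(\mathbf x,\mathbf y)=G(\mathbf x',\mathbf y)$.

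For $z,z'\in\mathbb R^{d+1}$, put $\nu=\frac12(\nu_z+\nu_{z'})$ and $\nu'=\frac12(\nu_{z\vee z'}+\nu_{z\wedge z'})$. These laws have the same margins, and translations commute with $\vee$ and $\wedge$. Therefore
$$(1-\lambda)\mu+\lambda\nu\preceq(1-\lambda)\mu+\lambda\nu'.$$
Applying (3) at $\lambda=0$ gives $\int\Gamma_\mu\,\mathrm d\nu\ge\int\Gamma_\mu\,\mathrm d\nu'$. Now let $\eta\to0$ and use (4). ∎

The next definition collects the properties that will pass through an induction on $n+d$.

**Definition 3.6.** A *kernel of size $(n,d)$* is a $[0,1]$-valued function $G$ of samples with losses in $(-\infty,\infty]$ such that:

(K1) $G$ is symmetric in the days and depends on $\mathbf x$ only through the rankings.

(K2) For each $\mathbf x$, either $G(\mathbf x,\cdot)\equiv0$, or there is a non-empty set $\Lambda(\mathbf x)$ such that $G(\mathbf x,\mathbf y)$ depends only on $(y_t)_{t\in\Lambda(\mathbf x)}$ and is positive exactly when all these losses are finite.

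(K3) $\Gamma_\mu$ is submodular on $\mathbb R^d\times(-\infty,\infty]$ for every $\mu\in\mathcal M$.

A kernel is *simple* if $G=H(y^i_{[1]},\dots,y^i_{[k]})$ for some $i$, some $k\ge1$, and some symmetric $H$ that is positive exactly on $\mathbb R^k$.

For $J\subseteq\{1,\dots,d\}$, a day is *at corner $J$* if it is ranked highest by every institution in $J$ and lowest by every other institution. The corresponding point $e_J$ has coordinates $+\infty$ on $J$ and $-\infty$ elsewhere. We write $J_j:=\{1,\dots,d\}\setminus\{j\}$.

**Lemma 3.7.** *If a kernel $G$ vanishes on every sample with a crash at corner $J_j$, then $G$ does not depend on the $j$-th ranking.*

*Proof.* Write a point as $(u,v)$, where $u=x_j$ and $v$ collects all other coordinates, including $y$. Let $\gamma_\mu(u)\ge0$ be the value of $\Gamma_\mu(u,v)$ when every coordinate of $v$ is $+\infty$. The assumption gives $\gamma_\mu(-\infty)=0$ for all $\mu\in\mathcal M$. By (K3),
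$$\Gamma_\mu(u',v)-\Gamma_\mu(u,v)\ge\gamma_\mu(u')-\gamma_\mu(u)\qquad\text{for }u\le u'.\tag{5}$$

We first show that $\gamma_\mu\equiv0$. By (K1), we may assume that $X_j$ is uniform on $[0,1]$ under $\mu$. For $\delta\in(0,1)$, let $\mu'$ arise by replacing $X_j$ with $\delta+(1-\delta)X_j\ge X_j$, and let $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$. The rankings are unchanged, so $\mathrm E_{\mu'}G=\mathrm E_\mu G$. Integrating (3) and using (5), we obtain
$$0\ge\int_0^1\left(\frac{\delta}{1-\delta}\int_\delta^1\gamma_{\mu_\lambda}(u)\,\mathrm du-\int_0^\delta\gamma_{\mu_\lambda}(u)\,\mathrm du\right)\mathrm d\lambda.$$
Since $G\ge0$, we have $\gamma_{\mu_\lambda}\ge(1-\lambda)^{n-1}\gamma_\mu$. Since $\gamma_{\mu_\lambda}(-\infty)=0$ and $\mu_\lambda(X_j\le u)\le u$, inequality (4) gives $\gamma_{\mu_\lambda}(u)\le nu$ on $[0,1]$. Therefore
$$\frac\delta n\int_\delta^1\gamma_\mu(u)\,\mathrm du\le\frac{n\delta^2}{2}.$$
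Divide by $\delta$ and let $\delta\to0$. By continuity, $\gamma_\mu$ vanishes on $[0,1]$, and hence everywhere.

Now (5) says that $\Gamma_\mu$ is non-decreasing in $x_j$ for every $\mu\in\mathcal M$. Let $(X,Y)$ and $(X',Y)$ have laws $\mu,\mu'\in\mathcal M$ and differ only in the $j$-th coordinate. If $X_j\le X'_j$, then (3) yields $\mathrm E_\mu G\le \mathrm E_{\mu'}G$. Both variables are bounded, so $X_j\le X_j'$ can always be arranged by adding a constant to $X'_j$, which leaves $\mathrm E_{\mu'}G$ unchanged. Exchanging the two laws, we conclude that $\mathrm E_\mu G=\mathrm E_{\mu'}G$.

Finally, let the samples $\mathbf z,\mathbf z'$ differ only in their $j$-th coordinates. The last identity applies to $\sum_t p_t\nu_{z_t}$ and $\sum_t p_t\nu_{z'_t}$, and polarization gives $G(\mathbf z)=G(\mathbf z')$. ∎

When the hypothesis of Lemma 3.7 fails, the number of days can be reduced.

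**Lemma 3.8.** *Let a kernel $G$ be positive on some sample with a crash at corner $J$. For $1\le r\le n$, let $G_r(z_1,\dots,z_r)$ be the value of $G$ after $n-r$ crashes have been added, one after another, at corner $J$. Let $s$ be the least $r$ with $G_r\not\equiv0$. Then $s<n$, and $G_s$ is a kernel of size $(s,d)$.*

*Proof.* By (K2), $G$ vanishes if all days are crashes. The assumption thus gives $n\ge2$ and $G_{n-1}\not\equiv0$, so $s<n$.

Property (K1) is inherited. For (K2), let $\tilde{\mathbf x}$ be the extension of $\mathbf x$ by the added days. If $G(\tilde{\mathbf x},\cdot)\equiv0$ or $\Lambda(\tilde{\mathbf x})$ contains an added day, then $G_s(\mathbf x,\cdot)\equiv0$. Otherwise $\Lambda(\tilde{\mathbf x})$ serves for $G_s$.

For (K3), fix $\mu\in\mathcal M$ and $z,z'\in\mathbb R^d\times(-\infty,\infty]$. Let $\sigma_i=1$ for $i\in J$ and $\sigma_i=-1$ otherwise. Let $\kappa$ be the law of $(W\sigma,\infty)$, with $W$ uniform on $[b,b+1]$. Choose $b$ larger than all $|x_i|$ occurring in $z$, $z'$ and the support of $\mu$. At each of the points $z,z',z\vee z',z\wedge z'$,
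$$\Gamma_{\varepsilon\mu+(1-\varepsilon)\kappa}=\sum_{r=s}^n\binom{n-1}{r-1}\varepsilon^{r-1}(1-\varepsilon)^{n-r}\,\Gamma^{(r)}_\mu,$$
where $\Gamma^{(r)}$ is formed from $G_r$. The left side satisfies the submodular inequality. Dividing by $\varepsilon^{s-1}$ and letting $\varepsilon\to0$ gives that inequality for $\Gamma^{(s)}_\mu$. ∎

**Lemma 3.9.** *Let $G$ be a kernel of size $(n,2)$. Suppose that the two rankings of $\mathbf x$ are opposite and that $G(\mathbf x,\cdot)\not\equiv0$. Then $\Lambda(\mathbf x)$ contains the day at corner $\{1\}$ or the day at corner $\{2\}$.*

*Proof.* Put $m=|\Lambda(\mathbf x)|$ and $a=G(\mathbf x,\mathbf 0)>0$. Under $\mu$, let $X=(W,-W)$ with $W$ uniform on $[0,1]$. Let $Y$ be independent of $X$, equal to $0$ with probability $\varepsilon$ and to $\infty$ otherwise. Up to labelling, a sample from $\mu$ has the rankings of $\mathbf x$, and its first day belongs to $\Lambda$ with probability $m/n$. Hence
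$$\mathrm E\big[\Gamma_\mu(X,0)-\Gamma_\mu(X,\infty)\big]=\frac mn\,a\,\varepsilon^{m-1}.$$
Two applications of (K3), together with $\Gamma_\mu\ge0$, give for every $x$
$$\Gamma_\mu(x,0)-\Gamma_\mu(x,\infty)\le\Gamma_\mu(e_{\{1,2\}},0)\le\Gamma_\mu(e_{\{1\}},0)+\Gamma_\mu(e_{\{2\}},0).$$
A day placed at $e_{\{1\}}$ or $e_{\{2\}}$ keeps the rankings opposite. If neither corner day belonged to $\Lambda(\mathbf x)$, the right side would equal $2a\varepsilon^m$. This is impossible for $\varepsilon<m/(2n)$. ∎

**Proposition 3.10.** *Every kernel $G\not\equiv0$ is simple.*

*Proof.* We use induction on $n+d$.

*Case 1: for some $j$, $G$ vanishes on all samples with a crash at corner $J_j$.* This includes the initial case $n=d=1$. By Lemma 3.7, $G$ ignores ranking $j$. If $d\ge2$, it is a kernel of size $(n,d-1)$, and the induction hypothesis applies. If $d=1$, it is a symmetric function of $\mathbf y$ alone. The non-empty set $\Lambda$ must then contain all days, so $G$ is simple with $k=n$.

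*Case 2: for every $j$, $G$ is positive on some sample with a crash at corner $J_j$.* For each $j$, Lemma 3.8 with $J=J_j$ gives a kernel $G_s\not\equiv0$, which is simple by the induction hypothesis.

Suppose that $d=1$. Then $G$ is positive on a sample whose $n-s$ lowest days are crashes, so these days are not in $\Lambda$. Up to labelling there is only one ranking. Hence $G$ equals $G_s$ applied to the $s$ highest days, and $G$ is simple.

It remains to rule out Case 2 for $d\ge2$. Let $\mathbf x^j$ be a configuration of $n$ days in which all institutions other than $j$ share one ranking and $j$ has the opposite ranking. Being simple, $G_s$ is positive on $s$ days with this pattern and finite losses. Adding days at corner $J_j$ preserves the pattern. Consequently, for every $j$,
$$G(\mathbf x^j,\cdot)\not\equiv0,\quad\text{and the day at corner }J_j\text{ is not in }\Lambda(\mathbf x^j).\tag{6}$$
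For $d=2$, this contradicts Lemma 3.9.

For $d\ge3$, merge all institutions other than $j$. That is, restrict $G$ to samples in which, on each day, the coordinates $x_i$ with $i\ne j$ are equal. Such points form a sublattice, so the restriction is a kernel of size $(n,2)$. It is non-zero by (6), hence simple by the induction hypothesis. By (6) again, at $\mathbf x^j$ it ignores the highest day of the merged institution. It must therefore use the $k_j$ highest days of institution $j$, with $1\le k_j<n$.

Now let $\mu$ be the law of $(W,\dots,W,0)$ with $W$ uniform on $[0,1]$. The preceding paragraph shows that $\Gamma_\mu(e_{\{j\}},\infty)=0$ for every $j$, and that $\Gamma_\mu(e_\emptyset,\infty)>0$. Property (K3) yields the contradiction
$$0<\Gamma_\mu(e_\emptyset,\infty)+\Gamma_\mu(e_{\{1,2\}},\infty)\le\Gamma_\mu(e_{\{1\}},\infty)+\Gamma_\mu(e_{\{2\}},\infty)=0.\qquad∎$$

*Proof of Theorem 3.3.* Theorem 3.1(a), applied to the pairs $(F_i(X_i),Y)$, shows that (c) implies (a). Clearly (a) implies (b).

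Assume (b). Rescale $\varphi$ to have range $(0,1)$ and put $G=1-\varphi(T)$. Lemma 3.5 applies to $G$. Extend $G$ to infinite losses by the monotone limit
$$G(\mathbf x,\mathbf y):=\lim_{M\to\infty}G(\mathbf x,y_1\wedge M,\dots,y_n\wedge M).$$
Properties (K1) and (K3) follow from Lemma 3.5 by passing to this limit, and (K2) follows from Definition 2.2. By Proposition 3.10, $G$ is simple. Thus (2) holds with $h=\varphi^{-1}(1-H)$, which is non-decreasing because $T$ is. ∎

We now turn to the weighted sums proposed in [14, Section 5]. Let
$$R(\mu)=\sum_{m=1}^M w_m\,\mathrm{CoES}_{\alpha_m,\beta}(Y|X_{i_m}),\tag{7}$$
where $M\ge2$, $w_m>0$, $\alpha_m\in(0,1)$, $\beta\in[0,1)$, and the pairs $(i_m,\alpha_m)$ are distinct. By [14], $R$ is increasing in $\preceq$ for integrable $Y$.

**Corollary 3.11.** *For each sample size $n$, let $T_n$ be a tail sensitive estimator. If $T_n\to R(\mu)$ in probability for every $\mu$ with bounded $Y$, then only finitely many $T_n$ are dependence consistent.*

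*Proof.* Otherwise there is a subsequence along which $T_n$ has the form (2), with a fixed $i$ and with $k_n/n\to1-\alpha$ for some $\alpha\in[0,1]$. Choose $m$ with $(i_m,\alpha_m)\ne(i,\alpha)$ and put $j=i_m$. Take $I=[\alpha_m-\delta,\alpha_m+\delta]\subset(0,1)$ so small that it contains no other level attached to $j$ in (7). If $i=j$, require also that $\alpha\notin I$.

Let $X$ be uniform on $[0,1]^d$ and $Y=1\{\alpha_m-\delta<X_j<\alpha_m\}$. Obtain $X'$ by reflecting $X_j$ about $\alpha_m$ when $X_j\in I$. The $m$-th term of (7) is zero for $(X,Y)$ and positive for $(X',Y)$, and all other terms agree.

However, with probability tending to one, the $k_n$ highest days of institution $i$ are the same in the two coupled samples. This is trivial if $i\ne j$. If $i=j$, it holds because the $k_n$-th largest value of $X_i$ converges to $\alpha\notin I$. So $T_n$ has the same limit in both models, a contradiction. ∎

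## 4 Examples

The first two examples show that the violations need not disappear as $n$ grows. The others concern estimators and comparisons outside the scope of Theorem 3.3.

### 4.1 Several institutions in a Gaussian model

Let $T$ be the average of the $d$ empirical MES, with $d\ge2$ and $k/n\to1-\alpha\in(0,1)$. Let all margins be standard normal, with $Y$ independent of $X$. Take the $X_i$ independent under $\mu$ and equal under $\mu'$. Then $\mu\preceq\mu'$, because comonotonic vectors are maximal in the supermodular order [19].

Let $S_i$ be the set of the $k$ highest days of institution $i$. Given $\mathbf x$, the variable $\sqrt k\,T$ is centred normal with variance $\sum_{i,j}|S_i\cap S_j|/(d^2k)$. This variance equals $1$ under $\mu'$. Under $\mu$ it converges in probability to
$$v=\frac{1+(d-1)(1-\alpha)}{d}<1.$$
The limiting distribution functions therefore cross. For $d=10$ and $\alpha=0.95$, the probability of $\{\sqrt k\,T>-0.57\}$ tends to about $0.93$ under $\mu$ and to about $0.72$ under $\mu'$.

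### 4.2 One institution and two stress levels

Let $d=1$, and let $T$ be the average of the empirical MES based on $k_1$ and $k_2$ days. Assume $k_j/n\to p_j$ with $0<p_1<p_2<1$. Put $b=1/(2p_2)$ and $a=b+1/(2p_1)$.

Let $X$ be uniform on $[0,1]$. Let $I_1$ and $I_2$ be intervals of length $1/(2n)$ around fixed points of $(1-p_1,1)$ and $(1-p_2,1-p_1)$, respectively. Define
$$Y=n\,1_{I_1}(X)+2n\,1_{I_2}(X),\qquad Y'=2n\,1_{I_1}(X)+n\,1_{I_2}(X).$$
For large $n$, the second model is more concordant. The population value rises strictly, from $(a+2b)/2$ to $(2a+b)/2$.

The numbers of observations in $I_1$ and $I_2$ converge in law to independent Poisson variables $N_1,N_2$ with mean $1/2$. Hence $T$ converges in law to $aN_1+2bN_2$ in the first model and to $2aN_1+bN_2$ in the second. For $b<c<\min(a,2b)$, the limiting probability of $\{T>c\}$ falls from $1-1/e\approx0.63$ to $1-3/(2e)\approx0.45$.

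### 4.3 Quantile-based estimators

Tail sensitivity cannot be omitted from Theorem 3.3. By Theorem 3.1(b), the empirical CoVaR remains dependence consistent when its sharp threshold is replaced by decreasing rank weights.

Several institutions can be used as well. Let $T$ be the minimum of the $d$ empirical CoVaRs. As a function of one day, $1\{T>c\}$ has the form (1). Here $f_1$ is a product of non-negative non-decreasing functions of the single coordinates $x_i$, and $f_0$ is a product of non-negative non-increasing ones. Both products are supermodular, and $f_1-f_0$ is non-decreasing. Hence $f$ is supermodular on $\mathbb R^{d+1}$. Passing to uniform margins of $X$ and replacing one day at a time shows that $T$ is dependence consistent.

### 4.4 The centring of $\Delta$CoVaR

The functional $\mathrm{CoVaR}_{\alpha,\beta}(Y|X)-\mathrm{VaR}_\beta(Y)$ is dependence consistent, since its second term depends only on a margin. Its empirical version is not.

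Let $d=1$ and $T=A-B$, where $A$ is the $r$-th largest of $y_{[1]},\dots,y_{[k]}$ and $B$ is the $s$-th largest of all losses. Assume $1\le r<k$ and $r+2\le s\le n-k+r+1$. For instance, one may take $n=1000$, $k=s=50$ and $r=3$. Let $\mu$ consist of three types of days, with $X$ uniform on the stated interval:

- with probability $\varepsilon$, $X\in(4,5)$ and, independently, $Y$ is $0$ or $3$ with equal probability;
- with probability $(1-\varepsilon)/2$, $X\in(2,3)$ and $Y=5$;
- with probability $(1-\varepsilon)/2$, $X\in(0,1)$ and $Y=0$.

Put $G=1\{T\le2\}$. Raising the loss of one day from $0$ to $1$ changes $G$ only if $A=3$ and $B$ moves from $0$ to $1$. Hence
$$\Gamma_\mu(x,1)-\Gamma_\mu(x,0)=\mathrm P(A=3,\text{ exactly }s-1\text{ other losses are non-zero}).\tag{8}$$

Move $x$ from $3/2$ to $7/2$. The set of the $k$ highest days changes only if the moving day displaces a day with loss $5$. This can lower $A$ from $3$ only if at least $k-r+1$ days are of the first type, which has probability $O(\varepsilon^{k-r+1})$.

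On the other hand, suppose that exactly $k-r$ of the other days are of the first type, exactly one of these has loss $3$, and exactly $s-2$ are of the second type. This has probability of exact order $\varepsilon^{k-r}$. The move then lowers $A$ from $5$ to $3$, and exactly $s-1$ other losses are non-zero.

Thus (8) increases strictly for small $\varepsilon$. By Lemma 3.5, $T$ is not dependence consistent. Theorem 3.1(a) gives a remedy: take the centring quantile over the $l\le n-k$ days on which $X$ is lowest.

### 4.5 Sample splitting and joint excesses

Symmetry in the days is also needed. Split the days into $M$ fixed blocks, and estimate the $m$-th term of (7) by the empirical CoES of the $m$-th block. The terms are independent and each is stochastically increasing, so their sum is stochastically increasing too. The price is that each term uses only part of the data.

Finally, the restriction to one institution relies on comparisons in which the dependence among the $X_i$ may change. Following Wald's construction of tolerance regions [20], discard the $l_1$ days with the smallest $x_1$, then the $l_2$ remaining days with the smallest $x_2$, and so on, with $\sum_i l_i<n$. Let $T$ be the empirical Expected Shortfall of the surviving losses.

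Given the other days, a day survives exactly when $x$ lies in an upper orthant $O$, found by running the procedure without that day. In that case the other survivors do not depend on $x$. Therefore
$$1\{T>c\}=1_O(x)\,a(y)+b(x)$$
with $a$ non-decreasing. So $T$ increases stochastically if the law of $X$ is held fixed and $\mathrm P(X\in O,Y>y)$ increases for all upper orthants $O$ and all $y$. If two of the $l_i$ are positive, Theorem 3.3 shows that $T$ is nevertheless not dependence consistent.

## 5 Conclusions

Among tail sensitive estimators that treat the observations symmetrically, dependence consistency characterizes the empirical stress event $X_i\ge\mathrm{VaR}_\alpha(X_i)$. One may choose the institution, the number of stress days, and the risk measure applied to the losses on those days. Smoothing the threshold, mixing stress levels or pooling institutions destroys the property, even when the functional being estimated has it.

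For two fixed models with strictly ordered population values, any convergent estimator eventually orders them correctly with high probability. The restriction found here matters when the difference between the models is not large compared with the sampling error, as can happen with rare losses.

Two classification problems remain open: one for estimators that are not tail sensitive, and one for statistics that are not symmetric in the days. Sections 4.3 and 4.5 show that both classes contain further dependence consistent procedures.

## References

[1] V. V. Acharya, L. H. Pedersen, T. Philippon, M. Richardson. Measuring systemic risk. *Rev. Financ. Stud.* 30:2–47, 2017.

[2] T. Adrian, M. K. Brunnermeier. CoVaR. *Amer. Econ. Rev.* 106:1705–1741, 2016.

[3] M. Aichele, I. Cialenco, D. Jelito, M. Pitera. Coherent estimation of risk measures. arXiv:2510.05809.

[4] K. J. Arrow. *Social Choice and Individual Values*. Wiley, 1951.

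[5] H. Assa, P. Liu. Factor risk measures. arXiv:2404.08475.

[6] I. Bairamov, B.-E. Khaledi, M. Shaked. Stochastic comparisons of order statistics and their concomitants. *J. Multivariate Anal.* 124:105–115, 2014.

[7] J. Dhaene, R. J. A. Laeven, Y. Zhang. Systemic risk: conditional distortion risk measures. *Insurance Math. Econom.* 102:126–145, 2022.

[8] G. Girardi, A. T. Ergün. Systemic risk measurement: multivariate GARCH estimation of CoVaR. *J. Bank. Finance* 37:3169–3180, 2013.

[9] P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.* 17:34–43, 1946.

[10] B.-E. Khaledi, S. Kochar. Stochastic comparisons and dependence among concomitants of order statistics. *J. Multivariate Anal.* 73:262–281, 2000.

[11] T. Ledwina. Dependence function for bivariate cdf's. arXiv:1405.2200.

[12] T. Ledwina, G. Wyłupek. Validation of positive quadrant dependence. *Insurance Math. Econom.* 56:38–47, 2014.

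[13] E. L. Lehmann. Some concepts of dependence. *Ann. Math. Statist.* 37:1137–1153, 1966.

[14] G. Mainik, E. Schaanning. On dependence consistency of CoVaR and some other systemic risk measures. *Stat. Risk Model.* 31:49–77, 2014. arXiv:1207.3464.

[15] A. Müller, D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] B. F. Schriever. An ordering for positive dependence. *Ann. Statist.* 15:1208–1214, 1987.

[18] M. A. Sordo, A. J. Bello, A. Suárez-Llorens. Stochastic orders and co-risk measures under positive dependence. *Insurance Math. Econom.* 78:105–113, 2018.

[19] A. H. Tchen. Inequalities for distributions with given marginals. *Ann. Probab.* 8:814–827, 1980.

[20] A. Wald. An extension of Wilks' method for setting tolerance limits. *Ann. Math. Statist.* 14:45–55, 1943.

[21] T. Yanagimoto, M. Okamoto. Partial orderings of permutations and monotonicity of a rank correlation statistic. *Ann. Inst. Statist. Math.* 21:489–506, 1969.
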